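# Kinematic Coresets for k-Center in Constant Amortized Time on the Word RAM

Claude

*Autonomous unpublished manuscript*

***Abstract*—A kinematic coreset is a small subset of $n$ moving clients that approximates, within a factor of $1\pm\varepsilon$, the largest client–server distance for every placement of $k$ servers. Feldman, Gil, Knepper, Julian and Rus maintain one whose size and expected update time are polynomial in $k\log(n)/\varepsilon$. We show that the update time need not depend on $n$, $k$ or $\varepsilon$. We work in fixed dimension $d$, with integer coordinates, on a word RAM that can interleave bits; for polynomially bounded coordinates the standard instructions suffice. For every fixed $\delta>0$ we maintain a coreset of size $O((k/\varepsilon^d)^{1+\delta})$ deterministically in $O(1)$ amortized time. For the optimal size $O(k/\varepsilon^d)$, the amortized time is the per-key cost of sorting that many integers. Conversely, any faster structure of this size would give a faster integer sorting algorithm. For real coordinates, with constant-time quadtree comparisons, we obtain $O(\log n)$ worst-case time for all $k$ and $\varepsilon$ at once. In each of our structures, an update brings at most one client into the coreset and removes at most one.**

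## I. Introduction

Suppose that $k$ robots (servers) provide communication or sensing to $n$ clients that move along unknown paths. Service degrades with distance, so a controller tries to keep every client near some server. It must also respect constraints on the servers, such as connectivity and bounded speed. The resulting problems contain $k$-center and are too expensive to solve repeatedly on the whole client set.

Feldman, Gil, Knepper, Julian and Rus [9] proposed to solve them on a *kinematic coreset*, a small set of clients that is revised whenever a client reports a new position. Such a structure has three costs. Its size determines the work of the controller. Its update time is paid for every report. The number of clients that enter and leave it determines how stable the controller's input is.

In this paper we show that the last two costs can both be constant while the size is nearly optimal. We also identify the update time needed for optimal size.

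### A. Previous Work

Static coresets of size $O(k/\varepsilon^d)$ are obtained by keeping one point in each occupied cell of a suitable grid [1], [19]. The main theorem of [9, Theorem 4.7] maintains a coreset under motion by layered random sampling. Its size and expected update time are polynomial in $k\log(n)/\varepsilon$.

The closest earlier result in update time is due to Chan [8]. For constant $k$ and $d$, he maintains approximate $k$-centers in $O(\log n)$ time per update, or in $O(\log\log U)$ time when the spread is bounded by $U$. Net hierarchies give update times that are at least logarithmic in the spread $\Delta$ [11], [12], [22], [23]. In particular, Pellizzoni, Pietracaprina and Pucci [22] update a cover tree in $O(\log\Delta)$ time in doubling metrics, and extract a coreset for any $k$ and $\varepsilon$ on request. De Berg, Biabani and Monemizadeh [2] treat dynamic streams by counting the occupied cells of nested grids.

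Stability has been studied in general metrics under the name *recourse*. Łącki et al. [20] maintain a constant-factor $k$-center solution with constant recourse, and Forster and Skarlatos [10] need only one swap. Constant recourse with $\tilde O(k)$ update time was obtained in [4], and with worst-case bounds against an adaptive adversary by Grilnberger and Skarlatos [13]. Running these last algorithms with $\Theta(k/\varepsilon^d)$ centers gives a stable coreset in $\tilde O(k/\varepsilon^d)$ time per update. Unlike them, our results are specific to fixed-dimensional space.

We use several known ideas. Representing a quadtree by interleaved coordinates is standard [3], [7], and the same interleaving instruction is assumed in [6]. A ranking that serves all $k$ at once with small recourse appears in [20]. Our exchange rules are instances of the greedy structure of ultrametrics [14]. The combination of buffers, small groups and fusion trees, and the goal of an equivalence with sorting, follow Thorup's work on priority queues [24]. Our constant bound relies on the linear-time splitting algorithm of Han and Thorup [17].

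### B. Our Contributions

The dimension is fixed throughout. The integer model and the test model are defined in Section II. All our structures make at most one swap per update.

*1) **Constant update time**:* In the integer model we maintain a coreset of size $O((k/\varepsilon^d)^{1+\delta})$ in deterministic $O(1)$ amortized time (Theorem 4.9). The constant depends only on $d$ and $\delta$. To our knowledge, no update time independent of both $n$ and the coordinate range was known for these coresets, even for constant $k$ and $\varepsilon$.

*2) **Optimal size and sorting**:* In the same model we maintain a coreset of size $O(k/\varepsilon^d)$ at the per-key cost of sorting $O(k/\varepsilon^d)$ integers (Theorem 4.9). The amortized time is thus $O(\log\log(k/\varepsilon))$ deterministically and $O(\sqrt{\log\log(k/\varepsilon)})$ in expectation. It is $O(1)$ if $k/\varepsilon$ is polynomial in the word length. A converse (Theorem 5.1) shows that constant time at this size for all $k$ is possible if and only if integers can be sorted in linear time.

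*3) **Real coordinates**:* In the test model we maintain one ranking of the clients whose prefixes are optimal-size coresets for all $k$ and $\varepsilon$, in $O(\log n)$ worst-case time (Theorem 4.10). This time is optimal for deterministic algorithms in that model (Theorem 5.2). The construction is elementary, and it is also a component of the first two results.

The main new step is Lemma 4.7. We cut each batch of clients into chunks that are consecutive in quadtree order, and treat a chunk as one point until the required resolution becomes too fine for it. Whatever the clients do later, only a small fraction of the batch ever has to be taken out of its chunks.

### C. Paper Roadmap

Section II defines the problem and the models. Section III describes the algorithms, and Section IV analyzes them. Section V proves the lower bounds. The paper is theoretical and reports no experiments.

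## II. Problem Statement

Let $P$ be a set of named clients with positions in $\mathbb R^d$. For a set $C\subseteq\mathbb R^d$ of centers, let $r(P,C)=\max_{p\in P}\mathrm{Dist}(p,C)$. Let $\mathrm{opt}_k(P)$ be its minimum over $|C|\le k$. For $\varepsilon\in(0,1/2]$, a subset $S\subseteq P$ is a *$(k,\varepsilon)$-coreset*, as in [9], if

$$\mathrm{Dist}(p,S)\le\varepsilon\,\mathrm{opt}_k(P)\quad\text{for all }p\in P.\tag{1}$$

The triangle inequality then gives

$$(1-\varepsilon)\,r(P,C)\le r(S,C)\le r(P,C)\quad\text{whenever }1\le|C|\le k.\tag{2}$$

Hence minimizing $\max\{r(S,C),\beta(C)\}$ over any family of feasible placements gives a $1/(1-\varepsilon)$ approximation for the same problem on $P$. Here $\beta$ is any cost that depends only on the servers, such as the longest spanning-tree edge in connected $k$-center. We set

$$m=\left\lceil k\,(2+4\sqrt d/\varepsilon)^d\right\rceil=O(k/\varepsilon^d).\tag{3}$$

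Size $\Omega(m)$ is necessary for (1) in the worst case. Indeed, a sufficiently fine grid in the unit cube has $\mathrm{opt}_k=O(k^{-1/d})$, so each member of $S$ covers only an $O(\varepsilon^d/k)$ fraction of it.

An *update* inserts a client, deletes one, or moves one to an arbitrary position. Existing clients are specified by pointers, and $n$ bounds the number of clients present. The structure stores $S$ explicitly and reports its changes. It makes *one swap* if each update adds at most one client to $S$ and removes at most one. A client that moves and stays in $S$ is not a change. The *amortized time* is $O(t)$ if any $u$ updates, starting from the empty set, take $O(ut)$ time. Updates may depend on earlier outputs.

**The integer model.** Coordinates lie in $\{0,\dots,2^w-1\}$, where $w\ge\log_2 n$ is the word length. We use a word RAM with multiplication that can also interleave the bits of $d$ words in constant time. If coordinates have $O(\log n)$ bits, interleaving takes $O(1)$ lookups in a table built in $o(n)$ time, so no extra instruction is needed.

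Words of $O(w)$ bits can be simulated with constant overhead. As usual, a constant number of precomputed words depending on $w$ is available. We use four published results, each with linear space.

* **Fusion trees** [21]. A set of $N$ words supports insertion, deletion, predecessor and successor in deterministic time $O(1+\log N/\log w)$.
* **Splitting** [17]. In deterministic $O(N)$ time, $N$ distinct words can be partitioned into sets $Y_1<Y_2<\cdots$ of size at most $\sqrt N$.
* **Sorting.** One can sort $N$ words in $O(N\log\log N)$ deterministic time [16], or in $O(N\sqrt{\log\log N})$ expected time [17].
* **Static dictionaries** [15]. A dictionary on $N$ words with constant lookup time can be built in deterministic $O(N\log N)$ time.

**The test model.** Positions are real and lie in a bounded workspace, scaled to $[0,1)^d$. The algorithm learns about positions only through yes/no tests of unit cost. Our upper bound uses two quadtree comparisons, specified in Section III-A. Our lower bound allows arbitrary tests.

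## III. Algorithms

### A. Keys and Summaries

Scale the workspace to $[0,1)^d$. The *key* of a client interleaves the binary digits of its coordinates, most significant first. Let $\mathrm{lcp}(p,q)$ be the length of the longest common prefix of two keys.

In the test model keys are infinite. Coincident clients are ordered by name and have $\mathrm{lcp}=\infty$. The two tests are comparing two keys and comparing $\mathrm{lcp}(p,q)$ with $\mathrm{lcp}(p',q')$. These are the usual primitives for compressed quadtrees [18].

In the integer model we append a $2w$-bit tag, so keys have $W=(d+2)w$ bits. A client receives an unused tag whenever it is inserted or moved. A tag is recycled once it belongs to no client and to no anchor (Section III-D). All keys in use are therefore distinct.

A *cell of depth $\ell$* consists of the keys with a given prefix of length $\ell$. Let $N_\ell(X)$ be the number of cells of depth $\ell$ that meet $X$. It is nondecreasing in $\ell$. We call $H\subseteq X$ a *$j$-summary* of $X$ if

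$$N_\ell(H)\ge\min\{j,N_\ell(X)\}\quad\text{for every depth }\ell.\tag{4}$$

A *summary* is an $m$-summary. Lemma 4.1 shows that summaries are coresets.

### B. The Ticket List

Keep a set $X$ in a list sorted by key. The *gap* of a client is its lcp with its predecessor, or $-1$ for the first client. Each client holds one *ticket*, whose value equals its gap. A ticket can change hands, but its value is fixed. Tickets are ordered by increasing value, with older tickets first among equal values. Let $T_j$ be the set of holders of the first $\min\{j,|X|\}$ tickets.

For keys $a<p<q$ we have $\mathrm{lcp}(a,q)=\min\{\mathrm{lcp}(a,p),\mathrm{lcp}(p,q)\}$. The following rules therefore keep ticket values equal to gaps.

**Inserting $p$.** If $p$ has a successor $q$ whose gap increases, then $p$ takes the ticket of $q$, and $q$ receives a new ticket. Otherwise $p$ receives a new ticket.

**Deleting $p$.** If $p$ has a successor $q$, then $q$ keeps the earlier of their two tickets and the other is destroyed. Otherwise the ticket of $p$ is destroyed.

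### C. The Three Stores

In the integer model, every client belongs to one of three stores.

* The *buffer* $R$ is an unsorted list of recently updated clients. It is emptied when its size reaches $b$.
* The *shelf* is a ticket list. Its summary is $K_1=T_m$.
* The *archive* holds all other clients and maintains a summary $K_2$ of them with $|K_2|\le m$.

The output $S$ contains $A=R\cup K_1\cup K_2$ and has at most $s$ members. There are two variants.

**Compact variant.** Here $b=m$ and $s=3m$. Clients pass through all three stores.

**Fast variant.** For $\delta\in(0,1]$, let $b=\lceil m^{1+\delta}\rceil$ and $s=b+m$. The shelf stays empty. To cut a full buffer into chunks, let $g=\lceil m^{\delta/2}\rceil$ and apply splitting recursively until all parts have size at most $g$. Then concatenate consecutive parts, closing a chunk as soon as it has at least $g$ clients.

```
Algorithm 1: MOVE(p, p')
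1  delete p from its store (for the archive, call REMOVE(p))
2  give p the position p' and a new key, and add p to R
3  if |R| = b then
4      compact variant:
           sort R and insert it into the shelf
           if the shelf has now received W^3 batches then
               cut it into chunks of W consecutive clients
                   (the last chunk may be smaller)
               ABSORB(these chunks, K1) and start an empty shelf
5      fast variant:
           cut R into chunks and ABSORB(these chunks, R)
6      R ← ∅
7  add to S every client of A that is not in S
8  if |S| > s then remove from S one client that is not in A
```

An insertion omits line 1. A deletion omits line 2 and also removes $p$ from $S$. We keep $S\setminus A$ in a linked list, at constant cost per change of $A$.

### D. The Archive

The archive's client set $X$ is partitioned into nonempty *chunks*. Each chunk is a linked list, and each client points to its chunk. When a chunk is created, the key of one member becomes its *anchor*. The anchor stays fixed even if that member leaves. Let $Z$ be the set of anchors. For $H\subseteq X$, let $z(H)$ be the set of anchors of the chunks that meet $H$.

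A chunk created with at least two members is *packed*. Its *depth* is the length of the longest common prefix of its original members, a number in $\{0,\dots,W-1\}$. It stays packed, with the same depth, for as long as it exists. To *open* it is to replace it by one new chunk for each remaining member. Let $h$ be the least depth of a packed chunk. Between operations we maintain the invariant

$$\text{there is no packed chunk, or }N_h(Z)>m.\tag{5}$$

Some anchors are *marked*. The chunk of each marked anchor has one *delegate* among its members, and $K_2$ is the set of delegates. When a chunk is opened, its delegate, if it has one, remains a delegate, and the anchor of the delegate's new chunk is marked.

```
Algorithm 2: REPAIR
1  while a packed chunk exists and N_h(Z) ≤ m do
2      open a packed chunk of depth h
```

```
Algorithm 3: ABSORB(B_1 < ... < B_c, H)
Input: a batch Y cut into chunks that are consecutive
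       in key order, and a summary H of Y
1  add all of B_1, ..., B_c to the archive
2  REPAIR
3  for each p in H whose chunk has no delegate do
4      make p its delegate and mark its anchor
5  while more than m anchors are marked do
6      find two marked anchors with the largest lcp
7      unmark one of them and drop its delegate from K2
```

```
Algorithm 4: REMOVE(p)
1  remove p from its chunk B
2  if B is nonempty then
3      if p was a delegate, make another member of B the delegate
4      return
5  discard B and its anchor
6  if p was a delegate and an unmarked anchor exists then
7      mark an unmarked anchor whose largest lcp with a marked
       anchor is smallest, and choose a delegate in its chunk
8  REPAIR
```

## IV. Analysis

We first establish the properties of summaries. We then analyze the shelf and the archive, and combine them in the main theorem.

*Lemma 4.1:* Every summary $H$ of a nonempty set $P$ is a $(k,\varepsilon)$-coreset of $P$.

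*Proof:* By (4), $H$ meets every occupied cell at each depth $\ell$ with $N_\ell(P)<m$. Depth $0$ is such a depth. If all depths are, or if depth $dw$ is in the integer model, then $H$ contains a client at every occupied position and we are done.

Otherwise choose $\ell$ with $N_\ell(P)<m\le N_{\ell+1}(P)$. Put $a=2^{-\lfloor\ell/d\rfloor}$ and $\rho=\mathrm{opt}_k(P)$. Cells of depth $\ell$ are boxes with sides at most $a$, so $\mathrm{Dist}(p,H)\le a\sqrt d$ for all $p\in P$. Cells of depth $\ell+1$ form a grid with sides at least $a/2$, so a ball of radius $\rho$ meets at most $(2+4\rho/a)^d$ of them. Hence

$$m\le N_{\ell+1}(P)\le k(2+4\rho/a)^d.$$

Comparing with (3) gives $a\sqrt d\le\varepsilon\rho$. ■

*Lemma 4.2 (Exchange Rules):* Let $H$ be a summary of $X$.

(a) If $H'$ is a summary of $X'$, then $H\cup H'$ is a summary of $X\cup X'$.

(b) If $|H|>m$ and $p,q$ are distinct members of $H$ with the largest lcp, then $H\setminus\{p\}$ is a summary of $X$.

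(c) If $p\notin H$ or $H=X$, then $H\setminus\{p\}$ is a summary of $X\setminus\{p\}$. Otherwise let $x\in X\setminus H$ minimize $\mu(x)=\max_{q\in H\setminus\{p\}}\mathrm{lcp}(x,q)$, where an empty maximum is $-1$. Then $(H\setminus\{p\})\cup\{x\}$ is a summary of $X\setminus\{p\}$.

*Proof:* (a) At each depth, either one of $H,H'$ meets at least $m$ cells, or each meets all the cells of its own set.

(b) At depths $\ell\le\mathrm{lcp}(p,q)$, the cell of $p$ still contains $q$. At greater depths the members of $H$ lie in distinct cells, so $H\setminus\{p\}$ meets $|H|-1\ge m$ cells.

(c) The first claim follows directly from (4). For the second, if $\ell\le\mu(x)$, then every member of $X\setminus H$ shares its cell with a member of $H\setminus\{p\}$. So all cells of $X\setminus\{p\}$ are met. If $\ell>\mu(x)$, then $x$ lies in a cell that $H\setminus\{p\}$ misses. The new set therefore meets at least $N_\ell(H)$ cells. ■

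*Lemma 4.3:* In a ticket list on $X$, the following hold for every $j\ge1$.

(a) $T_j$ is a $j$-summary of $X$.

(b) When $p$ is inserted, no client other than $p$ enters $T_j$.

(c) When $p$ is deleted, at most one client enters $T_j$, and none does if $p\notin T_j$.

*Proof:* Each cell occupies a contiguous part of the list. Thus the clients with gap less than $\ell$ are exactly the first clients of the $N_\ell(X)$ occupied cells of depth $\ell$. Their tickets precede all others, which proves (a).

Call the position of a client's ticket in the ticket order its *rank*. An insertion creates one ticket, and an old client either keeps its ticket or receives a later one. So no old client's rank decreases, which proves (b).

A deletion destroys one ticket, and a remaining client either keeps its ticket or receives an earlier one. So no member of $T_j\setminus\{p\}$ leaves. Since $|T_j|$ does not grow, (c) follows. ■

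From now on, suppose that $m$ words can be sorted in $O(m\,\sigma(m))$ time and linear space, where $\sigma(m)\ge1$. The same bound holds for $W$-bit keys. If $m\le2^{w/2}$, use a constant number of passes over half-words, made stable by appending indices. Otherwise radix sort takes linear time.

*Proposition 4.4 (The Shelf):* The shelf and $K_1$ can be maintained in $O(1)$ time per deletion and $O(m\,\sigma(m))$ amortized time per batch.

*Proof:* Store the tickets in order in a doubly linked list. Flag the members of $T_m$ and keep a pointer to the last of their tickets. A fusion tree on the at most $W+1$ distinct values points to the last ticket of each value. Creating, transferring or destroying a ticket then takes $O(1)$ time. It remains to find the predecessor of each inserted key.

Partition the key space into a sorted list of ranges, initially one. Store the shelf's keys in each range in a fusion tree, and let each client point to its tree. When a range reaches $2W^3$ keys, divide it at the median in $O(W^3)$ time. Every range starts with at most $W^3$ keys, so at least $W^3$ insertions into it pay for its division. A shelf receives at most $mW^3$ insertions, so it never has more than $m+1$ ranges. Each tree has $w^{O(1)}$ keys, so its operations take $O(1)$ time.

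Sort a batch and sweep through it together with the list of ranges, inserting the keys in increasing order. The predecessor of a key, if it exists, is either in the key's own range or is the largest key of the last nonempty range already passed. The sweep takes $O(m)$ time apart from divisions. ■

The next lemma allows the archive to work with anchors in place of clients.

*Lemma 4.5:* Suppose that there is no packed chunk, or that $N_h(Z)\ge m$. Then $H\subseteq X$ is a summary of $X$ if and only if $z(H)$ is a summary of $Z$.

*Proof:* Without packed chunks, the anchors are the keys of the clients. Otherwise every client shares its first $h$ bits with its anchor. For $\ell\le h$ we then have $N_\ell(H)=N_\ell(z(H))$ and $N_\ell(X)=N_\ell(Z)$, so the two versions of (4) agree. At depth $h$, each version requires at least $m$ cells to be met. This implies (4) at all greater depths. ■

*Proposition 4.6 (Correctness of the Archive):* After each call to ABSORB or REMOVE, invariant (5) holds and $K_2$ is a summary of $X$ with at most $m$ members. In ABSORB, only members of $H$ enter $K_2$. In REMOVE$(p)$, at most one client enters $K_2$, and none does if $p\notin K_2$.

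*Proof:* REPAIR terminates because each iteration removes a packed chunk and creates none. It establishes (5) and changes neither $X$ nor $K_2$.

Consider ABSORB, and let $K$ be the old value of $K_2$. By Lemma 4.2(a), $K\cup H$ is a summary of the enlarged set $X$. After the loop in lines 3–4 the marked set is $z(K\cup H)$, which is a summary of $Z$ by (5) and Lemma 4.5. It remains one during lines 5–7 by Lemma 4.2(b). Lemma 4.5 now shows that the delegates form a summary of $X$.

Consider REMOVE. Before the call, the marked set is a summary of $Z$ by Lemma 4.5. If $B$ stays nonempty, then $Z$, $h$ and the marked set are unchanged. So (5) persists, and Lemma 4.5 applies to the new delegates.

If $B$ is discarded, each $N_\ell(Z)$ falls by at most one and $h$ does not decrease. Since the inequality in (5) was strict, the hypothesis of Lemma 4.5 still holds. After lines 6–7 the marked set is a summary of $Z$ by Lemma 4.2(c). Hence the delegates form a summary of $X$, and line 8 restores (5).

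The claims about the size of $K_2$ and the clients entering it are immediate from the algorithms. ■

*Lemma 4.7 (Few Chunks Are Opened):* Of the chunks $B_1,\dots,B_c$ passed to one call of ABSORB, at most $mW$ are ever opened, whatever updates follow.

*Proof:* Fix a depth $i$. We claim that the packed chunks of depth $i$ in this batch lie in distinct cells of depth $i$. A chunk of depth $i$ with common prefix $u$ originally contains a key that starts with $u0$ and a key that starts with $u1$. If two chunks had the same prefix $u$, neither could precede the other in key order. This proves the claim.

Consider the first moment, if there is one, at which a chunk of depth $i$ from this batch is about to be opened. The whole batch has already been added. By line 1 of REPAIR we have $h=i$ and $N_i(Z)\le m$. The batch's surviving chunks of depth $i$ have their anchors in distinct cells of depth $i$. Hence at most $m$ of them survive, and only these can be opened now or later. Summing over the $W$ depths proves the lemma. ■

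*Proposition 4.8 (Cost of the Archive):* The total time spent in the archive is $O(1)$ per deletion plus

$$O(|Y|+cW+mW^2f)\tag{6}$$

for each absorbed batch $Y$ that consists of $c$ chunks of size at most $f$.

*Proof:* Store $Z$ in a compressed binary trie. It has $O(|Z|)$ nodes and height at most $W$. The depth of a node means the length of its prefix. For each depth, keep a list of the packed chunks and a count of the branching nodes. For nonempty $Z$, the number $N_\ell(Z)$ is one more than the number of branching nodes of depth less than $\ell$. So the test in REPAIR takes $O(W)$ time.

At each node store three fields about its subtree:

1. the number of marked leaves;
2. a deepest node both of whose children have a marked leaf in their subtrees;
3. a shallowest node exactly one of whose children has a marked leaf in its subtree.

These fields are computed from those of the children in constant time. Inserting, deleting, marking or unmarking an anchor therefore takes $O(W)$ time. Descending from the node in the root's second field finds the pair required by ABSORB. Descending into the unmarked child of the node in the root's third field finds the anchor required by REMOVE. Both searches take $O(W)$ time.

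Charge $O(W)$ to every chunk that is ever created. This pays for its creation and for its removal, including lines 6–7 of REMOVE and the next test in REPAIR. In ABSORB, every anchor marked in line 4 belongs to a chunk created during that call. The number of anchors unmarked in line 7 is no larger. The same charge therefore covers these steps. The remaining work is $O(|Y|)$ per batch and $O(1)$ per deletion.

A batch creates $c$ chunks initially. By Lemma 4.7, openings create at most $mWf$ more, and these are not packed. The batch is thus charged $O(W(c+mWf))$. ■

We can now prove the main result.

*Theorem 4.9:* Fix $d$, let $k\ge1$ and $\varepsilon\in(0,1/2]$, and let $m=O(k/\varepsilon^d)$ be given by (3). In the integer model, a $(k,\varepsilon)$-coreset $S$ can be maintained under insertions, deletions and moves, with one swap per update and $O(n+w)$ words of space, with either of the following guarantees.

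(i) $|S|\le3m$, and the amortized update time is $O(\sigma(m))$. The algorithm is deterministic if the sorting algorithm is. With a Las Vegas sorting algorithm, the time is expected and all other guarantees always hold.

(ii) For any fixed $\delta\in(0,1]$, $|S|\le3m^{1+\delta}$, the algorithm is deterministic, and the amortized update time is $O(1)$.

*Proof:* **Correctness.** The buffer is a summary of itself. By Lemma 4.3(a), Proposition 4.6 and Lemma 4.2(a), the set $A$ is a summary of $P$. So is its superset $S$, which is a coreset by Lemma 4.1.

**Size and swaps.** Consider a move of $p$. If $p\in A$ beforehand, line 1 of MOVE brings at most one other client into $A$, and line 2 returns $p$ to $A$. If $p\notin A$, line 1 brings in no client and line 2 brings in $p$. Both statements follow from Lemma 4.3(c) and Proposition 4.6. Lines 3–6 bring no further client into $A$, by Lemma 4.3(b) and Proposition 4.6.

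Line 7 therefore adds at most one client to $S$. Since $|A|\le s$, line 8 can restore $|S|\le s$ with at most one removal. Insertions and deletions are covered by the same argument. In particular, if a deleted client belonged to $S$, its departure makes room for the entering client, and line 8 does nothing.

**Time in (i).** Use the compact variant. Each full buffer is preceded by at least $m$ updates since the last one, so the shelf costs $O(\sigma(m))$ per update by Proposition 4.4. Each absorbed batch is preceded by at least $mW^3$ updates since the last one. It has $|Y|\le mW^3$, $c\le mW^2$ and $f=W$. Its cost (6) is $O(mW^3)$, which is $O(1)$ per update. Since keys are distinct, the result of sorting does not depend on random choices. The expected bound therefore holds for adaptive updates too.

**Time in (ii).** If $m<W^{4/\delta}$, use (i) and sort with a fusion tree. This gives $\sigma(m)=O(1/\delta)$.

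Otherwise use the fast variant, for which $s\le3m^{1+\delta}$. Since $b\le m^2$, at most $\lceil\log_2(4/\delta)\rceil$ rounds of splitting reduce all parts to size at most $g$. Each round takes $O(b)$ time. The resulting batch has $f\le2g$ and $c\le b/g+1$. As $W^2\le m^{\delta/2}\le g\le b$, we obtain

$$cW=O(b),\qquad mW^2f=O(m\cdot m^{\delta/2}\cdot m^{\delta/2})=O(b).$$

The cost (6) is therefore $O(b)$, and it is paid by the $b$ updates that filled the buffer.

**Space.** There are at most $n$ chunks, tickets and stored clients. The shelf's at most $m+1$ ranges arise only if $m\le n$. The arrays indexed by depth take $O(W)$ words and are allocated at the first call to ABSORB. ■

The bounds for optimal size in Section I-B follow from (i) by sorting with [16], with [17], or with a fusion tree. For real coordinates, the ticket list alone gives a worst-case bound.

*Theorem 4.10:* In the test model, a ranking of the clients can be maintained deterministically in $O(n)$ space and $O(\log n)$ worst-case time per update, with the following properties. For every $k\ge1$ and $\varepsilon\in(0,1/2]$, its first $\min\{m,|P|\}$ clients form a $(k,\varepsilon)$-coreset, where $m$ is given by (3). For every $j$, each update changes the set of the first $j$ clients by at most one swap.

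*Proof:* Keep all clients in one ticket list. Use one balanced search tree for the key order and another, with subtree sizes, for the ticket order. A ticket of nonnegative value stores the two positions that defined its value, so tickets can be compared with $O(1)$ tests. An update performs $O(1)$ tree operations.

The coreset property follows from Lemmas 4.3(a) and 4.1. When $p$ moves, Lemma 4.3(b) and (c) show that at most one client is new to $T_j$. It can only be $p$ if $p\notin T_j$, and only the client entering at the deletion otherwise. The same bound holds for a single insertion or deletion. Since $|T_j|=\min\{j,|P|\}$, at most one client leaves. ■

## V. Lower Bounds

Both results below hold on a line, with $\varepsilon=1/2$, and for structures that guarantee only the weaker property (2). The first is a converse to Theorem 4.9(i).

*Theorem 5.1:* Fix an integer $a\ge1$. Suppose that in the integer model, for $n$ clients on a line and every $k\le n$, a set of size $O(kw^a)$ satisfying (2) with $\varepsilon=1/2$ can be maintained in amortized time $O(t(n))$, where $t(n)\ge1$. Then $n$ words can be sorted in $O(n\,t(n))$ time. The reduction is deterministic. It also applies, in expectation, to Las Vegas structures that allow adaptive updates.

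*Proof:* If $n<w^{a+1}$, sort with a fusion tree. Otherwise let $k=\lceil n/w^{a+1}\rceil$ and insert one client at each input integer. We extract sorted runs of clients. Each extracted client is *parked* by moving it to $0$.

We maintain a level $j$ and a sorted list $\mathcal I$ of at most $6k$ dyadic intervals of length $2^j$ that cover all unparked clients. Initially $j=w$ and $\mathcal I=\{[0,2^w)\}$. A static dictionary on $\mathcal I$ finds a client's interval in constant time. Each interval keeps a list of its unparked members of $S$, and is *occupied* if this list is nonempty. Updating these lists takes $O(1)$ time per move and per reported change of $S$. While $j>0$, scan $\mathcal I$ and perform one of two steps.

**At least $k$ intervals are occupied.** Take one client from each of the first $k$ of them. These clients form a sorted run. Record the run and park them.

**Fewer than $k$ intervals are occupied.** Let $C$ consist of their midpoints and the point $0$. Then $|C|\le k$ and $r(S,C)\le2^{j-1}$, so $r(P,C)\le2^j$ by (2). Every client therefore lies in a dyadic interval of length $2^j$ that contains a point of $C$ or is adjacent to one that does. List these at most $3k$ intervals in order, and let the new $\mathcal I$ consist of their halves. Decrease $j$ by one, rebuild the dictionary, and redistribute the unparked members of $S$.

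When $j=0$, each interval contains one integer. Distributing all unparked clients among the intervals gives a final sorted run in $O(n)$ time.

The first step occurs at most $n/k$ times and costs $O(k)$ besides its moves and the changes they report. The second occurs $w$ times and costs $O(k\log k+kw^a)=O(kw^a)$ each time. Together these costs are $O(n)$. The at most $2n$ updates, with their reported changes, take $O(n\,t(n))$ time.

There are at most $w^{a+1}+1$ runs. A fusion tree holding their first remaining elements, with ties broken by run number, merges them in $O(n)$ time. ■

The second result shows that constant time requires more than tests on the coordinates.

*Theorem 5.2:* Suppose that a deterministic algorithm in the test model maintains a set of size at most $s$ satisfying (2) with $\varepsilon=1/2$. Then some sequence of $2n$ moves requires at least $n\log_2(n/(es))-1$ tests. In particular, it needs $\Omega(\log n)$ tests per move if $s\le n^{1-\gamma}$ for a fixed $\gamma>0$.

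*Proof:* Start with all clients at $0$. Given a permutation $\pi$, move client $i$ to $4^{-\pi(i)}$ for $i=1,\dots,n$. Then return the clients to $0$ in decreasing order of position. Before each return, (2) with $C=\{0\}$ forces the returning client to belong to $S$.

The test answers, together with the index in $S$ of each returning client, allow us to replay the execution and recover $\pi$. If the moves always use at most $T$ tests, it follows that $2^{T+1}s^n\ge n!\ge(n/e)^n$. ■

## VI. Conclusion

In fixed dimension and in the integer model, a kinematic coreset of nearly optimal size can be maintained deterministically with constant amortized time and one swap per update. At optimal size, the problem is equivalent to integer sorting. When positions are accessible only through tests, logarithmic time is necessary for small deterministic coresets and sufficient for all $k$ and $\varepsilon$ at once. Our integer bounds are amortized, since a single update can open many chunks. We leave open whether they can be attained in the worst case.

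## References

[1] P. K. Agarwal and C. M. Procopiuc. Exact and approximation algorithms for clustering. *Algorithmica*, 33(2), 2002.

[2] M. de Berg, L. Biabani, and M. Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

[3] M. Bern, D. Eppstein, and S.-H. Teng. Parallel construction of quadtrees and quality triangulations. *Int. J. Comput. Geom. Appl.*, 9(6), 1999.

[4] S. Bhattacharya, M. Costa, E. Farokhnejad, S. Lattanzi, and N. Parotsidis. Almost optimal fully dynamic $k$-center clustering with recourse. arXiv:2410.11470, 2024.

[5] M. L. Fredman and D. E. Willard. Surpassing the information theoretic bound with fusion trees. *J. Comput. Syst. Sci.*, 47(3), 1993.

[6] K. Buchin and W. Mulzer. Delaunay triangulations in $O(\mathrm{sort}(n))$ time and more. *J. ACM*, 58(2), 2011.

[7] T. M. Chan. Closest-point problems simplified on the RAM. In *Proc. SODA*, 2002.

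[8] T. M. Chan. Dynamic coresets. *Discrete Comput. Geom.*, 42(3):469–488, 2009.

[9] D. Feldman, S. Gil, R. A. Knepper, B. Julian, and D. Rus. K-robots clustering of moving sensors using coresets. In *Proc. ICRA*, 2013.

[10] S. Forster and A. Skarlatos. Dynamic consistent $k$-center clustering with optimal recourse. arXiv:2412.03238, 2024.

[11] J. Gan and M. J. Golin. Fully dynamic $k$-center in low dimensions via approximate furthest neighbors. arXiv:2302.09737, 2023.

[12] G. Goranci, M. Henzinger, D. Leniowski, C. Schulz, and A. Svozil. Fully dynamic $k$-center clustering in doubling metrics. arXiv:1908.03948, 2019.

[13] M. Grilnberger and A. Skarlatos. Adaptive fully dynamic $k$-center clustering with (near-)optimal worst-case guarantees. arXiv:2604.01726, 2026.

[14] D. Grinberg and F. Petrov. A greedoid and a matroid inspired by Bhargava's $p$-orderings. *Electron. J. Combin.*, 28(3), 2021.

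[15] T. Hagerup, P. B. Miltersen, and R. Pagh. Deterministic dictionaries. *J. Algorithms*, 41(1), 2001.

[16] Y. Han. Deterministic sorting in $O(n\log\log n)$ time and linear space. *J. Algorithms*, 50(1), 2004.

[17] Y. Han and M. Thorup. Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. In *Proc. FOCS*, 2002.

[18] S. Har-Peled. *Geometric Approximation Algorithms*. American Mathematical Society, 2011.

[19] S. Har-Peled. Clustering motion. *Discrete Comput. Geom.*, 31(4), 2004.

[20] J. Łącki, B. Haeupler, C. Grunau, V. Rozhoň, and R. Jayaram. Fully dynamic consistent $k$-center clustering. arXiv:2307.13747, 2023.

[21] M. Pătraşcu and M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. In *Proc. FOCS*, pages 166–175, 2014. (A dynamic version of the fusion trees of [5].)

[22] P. Pellizzoni, A. Pietracaprina, and G. Pucci. Fully dynamic clustering and diversity maximization in doubling metrics. arXiv:2302.07771, 2023.

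[23] M. Schmidt and C. Sohler. Fully dynamic hierarchical diameter $k$-clustering and $k$-center. arXiv:1908.02645, 2019.

[24] M. Thorup. Equivalence between priority queues and sorting. *J. ACM*, 54(6), 2007.
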